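# SIGNAL RECOVERY VIA ORTHOGONAL MATCHING PURSUIT FROM O(m ln m) DESIGNED RANDOM MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp and Gilbert proved that Orthogonal Matching Pursuit (OMP) recovers a fixed $m$-sparse signal in dimension $d$, within $m$ iterations, from $\mathrm O(m\ln d)$ Gaussian measurements. Fletcher and Rangan sharpened the count to about $2m\ln d$. This article constructs a random matrix, with columns of unequal length, for which the same algorithm needs only $\mathrm O(m\ln m)$ noiseless measurements at any fixed failure probability, however large $d$ is. If $m\to\infty$ and $\ln d=\mathrm o(m)$, then $(\frac12+\mathrm o(1))\,m\ln\min\{d,m^2\}$ measurements suffice. The results assume exact arithmetic and place no condition on the values of the nonzero entries.

## 1. Introduction

Let $\boldsymbol s\in\mathbb R^d$ be $m$-sparse, which means that its support has at most $m$ elements. We observe $\boldsymbol v=\boldsymbol\Phi\boldsymbol s$, where the $N\times d$ matrix $\boldsymbol\Phi$ is drawn at random without reference to the signal. Orthogonal Matching Pursuit tries to find the support from $\boldsymbol v$, one index per iteration. The basic guarantee is the following result from [TG07].

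**Theorem 1 (Tropp–Gilbert).** *Let $\delta\in(0,0.36)$, and let $\boldsymbol\Phi$ have i.i.d. standard Gaussian entries and $N\ge 20\,m\ln(d/\delta)$ rows. For each $m$-sparse signal, $m$ iterations of OMP return that signal with probability exceeding $1-2\delta$.*

For large $m$, Tropp and Gilbert replace 20 by a number near 4. Fletcher and Rangan [FR12] showed that $(2+\varepsilon)\,m\ln(d-m)$ Gaussian measurements suffice asymptotically. To our knowledge, this is the best published count for recovering an arbitrary fixed signal in $m$ iterations. Since the matrix is ours to design, two questions remain.

1. Can a different ensemble lower the constant 2?
2. Must the number of measurements grow with $d$ at all?

Our main result answers both. We say that OMP *identifies* $\boldsymbol s$ if it selects only indices from the support and returns $\boldsymbol s$ after at most $m$ iterations.

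**Theorem 2 (OMP with Designed Measurements).** *For each $\varepsilon\in(0,1)$ there is a number $\mathrm K$, depending only on $\varepsilon$, with the following property. Given $1\le m\le d$ and $\delta\in(0,\frac12]$, there is an explicit distribution on $N\times d$ matrices with*

$$N\ \le\ \Big(\frac12+\varepsilon\Big)\,m\,\ln\frac{\min\{d,\ m^2/\delta\}}{\delta}\ +\ \mathrm Km\ +\ \mathrm K\ln\frac m\delta\cdot\min\Big\{\ln\frac d\delta,\ \frac m\delta\Big\}$$

*such that, for each $m$-sparse $\boldsymbol s\in\mathbb R^d$, OMP identifies $\boldsymbol s$ from the exact data $\boldsymbol\Phi\boldsymbol s$ with probability at least $1-\delta$.*

Hold $\delta$ fixed and let $m\to\infty$. For every $d$, the theorem gives $N=\mathrm O(m\ln m)$. When $\ln d=\mathrm o(m)$, it gives

$$N\ \le\ \big(\tfrac12+\mathrm o(1)\big)\,m\ln\min\{d,m^2\}\ \le\ (1+\mathrm o(1))\,m\ln m .$$

This is asymptotically at most a quarter of the Fletcher–Rangan count. The ratio tends to zero whenever $\ln d/\ln m\to\infty$.

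The algorithm, the number of iterations, the class of signals and the order of the quantifiers are those of Theorem 1. The matrix is different, and we make no new claim about i.i.d. Gaussian measurements. Our columns have unequal lengths. For $d\le m^2/\delta$, their scales differ by a factor that depends only on $\varepsilon$. For larger $d$, the scales vary widely and exact arithmetic matters. Section 6 discusses these limitations.

## 2. Orthogonal Matching Pursuit and Its Scores

We use the algorithm of [TG07], halting early if the residual vanishes. The columns of $\boldsymbol\Phi$ are $\boldsymbol\varphi_1,\dots,\boldsymbol\varphi_d$.

**Algorithm 3 (OMP).**

INPUT: *The matrix $\boldsymbol\Phi$, the data $\boldsymbol v$ and the sparsity level $m$.*

OUTPUT: *An estimate $\widehat{\boldsymbol s}$.*

PROCEDURE:

1. *Set $T=\emptyset$, $\widehat{\boldsymbol s}=\boldsymbol 0$ and $\boldsymbol r=\boldsymbol v$.*
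2. *Halt if $\boldsymbol r=\boldsymbol 0$ or $|T|=m$. Otherwise add to $T$ any index $i$ that maximizes $|\langle\boldsymbol\varphi_i,\boldsymbol r\rangle|$.*
3. *Let $\widehat{\boldsymbol s}$ minimize $\|\boldsymbol v-\boldsymbol\Phi\widehat{\boldsymbol s}\|_2$ among vectors supported on $T$. Set $\boldsymbol r=\boldsymbol v-\boldsymbol\Phi\widehat{\boldsymbol s}$, and return to Step 2.*

Write $\Omega$ for the support of $\boldsymbol s$. Suppose that the columns indexed by $\Omega$ are linearly independent and that $T\subset\Omega$. The *error vector* $\boldsymbol x=\boldsymbol s-\widehat{\boldsymbol s}$ is then the unique vector such that

$$x_k=s_k\quad(k\notin T),\qquad\langle\boldsymbol\varphi_k,\boldsymbol\Phi\boldsymbol x\rangle=0\quad(k\in T).\tag{2.1}$$

We call $\langle\boldsymbol\varphi_i,\boldsymbol\Phi\boldsymbol x\rangle$ the *score* of column $i$. The error vanishes when $T=\Omega$. To prove that OMP identifies $\boldsymbol s$, it is therefore enough to show that every selection lies in $\Omega\setminus T$.

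## 3. The Staircase Measurement Ensemble

If column $k$ has squared length about $w_k$, its score before selection is roughly $w_ks_k$. Random weights $w_k$ spread these numbers out, so fewer entries of the signal compete at any one time. The difficulty is that Step 2 also favors long columns outside the support. We counter this by confining the short columns to rows in which the long columns are small.

### 3.1. Construction

Choose $h\le\frac14$ so that $1/h$ is an integer and $\mathrm e^{9h}\le1+2\varepsilon$. Define, in order,

$$q=\mathrm e^{-h},\quad P=h^{-2},\quad\gamma=h/6,\quad W=2\mathrm e^{1/h},\quad \mathrm K_1=48h^{-3},$$

$$B=9\mathrm e^{1/h}\sqrt{2P\mathrm K_1},\quad\theta=\Big(\frac{\gamma}{4B}\Big)^2,\quad\xi=\frac\theta2\,\mathrm e^{-1-2/\theta}.$$

Note that $\xi\le\gamma/2$. For a matrix with $D\ge m$ columns and a failure probability $\delta\in(0,\frac12]$, set

$$\Lambda=\ln(D/\delta)+\mathrm K_2,\qquad\ell=\mathrm K_1\Lambda,\qquad L=\lceil m/\ell\rceil,\qquad n=\Big\lceil\frac{\mathrm e^{6h}\ell\Lambda}{2P}\Big\rceil .$$

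The constant $\mathrm K_2$ is chosen last and depends only on $\varepsilon$. The phrase "for large $\Lambda$" marks a requirement that we meet by increasing $\mathrm K_2$. The letter $\mathrm K$ denotes a number that depends only on $\varepsilon$ and may change between appearances.

The rows form $L$ *blocks*. Each block consists of *bands* $a=0,\dots,P$, where band $a$ has $n_a$ rows and energy $\alpha_a$:

$$n_a=n,\quad\alpha_a=q^a-q^{a+1}\quad(a<P);\qquad n_P=2n/h,\quad\alpha_P=q^P.$$

Since $(1-q)/(1+q)=\tanh(h/2)\le h/2$, summing geometric series gives

$$\sum_{a\ge p}\alpha_a=q^p\qquad\text{and}\qquad\sum_{a\ge p}\frac{\alpha_a^2}{n_a}\le\frac{h}{2n}\,q^{2p}.\tag{3.1}$$

A *staircase matrix* $\boldsymbol\Psi$ has i.i.d. columns $\boldsymbol\psi_1,\dots,\boldsymbol\psi_D$, each drawn as follows.

1. Choose a block $b_i$ uniformly. Independently, choose a *weight* $w_i$ so that $\ln(1/w_i)$ is uniform on $[0,1/h)$.
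2. Write $w_i=\rho_iq^{p_i}$, where $p_i\in\{0,\dots,P-1\}$ and $\rho_i\in(q,1]$.
3. Fill each band $a\ge p_i$ of block $b_i$ with independent NORMAL$(0,\rho_i\alpha_a/n_a)$ entries. Set all other entries to zero.

By (3.1), the conditional mean of $\|\boldsymbol\psi_i\|_2^2$ given the weight is $w_i$. For large $\Lambda$, the number of rows is

$$LnP(1+2h)\ \le\ \tfrac12\mathrm e^{9h}(m+\ell)\Lambda\ \le\ \big(\tfrac12+\varepsilon\big)m\ln(D/\delta)+\mathrm Km+\mathrm K\ln^2(D/\delta).\tag{3.2}$$

### 3.2. Regular Blocks

Fix an $m$-sparse signal $\boldsymbol s\in\mathbb R^D$ with support $\Omega$. The *priority* of $k\in\Omega$ is $z_k=w_ks_k$.

Consider one block. Let $S$ be the part of $\Omega$ assigned to it, and put $\boldsymbol z=(z_k)_{k\in S}$. Let $\boldsymbol z^{[\tau]}$ be the result of zeroing the entries of $\boldsymbol z$ whose magnitude exceeds $\tau$. The *interference matrix* $\boldsymbol E$ has a row for each column $i$ assigned to the block, and its entries are

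$$E_{ik}=\frac{\langle\boldsymbol\psi_i,\boldsymbol\psi_k\rangle}{w_k}-\mathbf 1\{i=k\},\qquad k\in S.$$

We call the block *regular* if it has four properties.

- **(R0) Load:** $|S|\le2\ell$.
- **(R1) Spread:** For each $\tau>0$, at most $\theta\ell$ indices $k\in S$ satisfy $(1-2\xi)\tau\le|z_k|\le(1+\xi)\tau$.
- **(R2) Interference:** For each $i$, the rows of $\boldsymbol E$ indexed by $S\cup\{i\}$ form a matrix of spectral norm at most $\kappa\stackrel{\rm def}=B/\sqrt\ell$.
- **(R3) Threshold correlation:** For each $\tau>0$, we have $\|\boldsymbol E\boldsymbol z^{[\tau]}\|_\infty\le(1-2\gamma)\tau$.

For large $\Lambda$, we have $\kappa\le\min\{\gamma,1/W\}$. The weights lie in $(2/W,1]$, so (R2) implies

$$\lambda_{\min}(\boldsymbol\Psi_S^{\mathrm T}\boldsymbol\Psi_S)\ge1/W\qquad\text{and}\qquad|\langle\boldsymbol\psi_i,\boldsymbol\psi_k\rangle|\le2\quad(k\in S).\tag{3.3}$$

**Proposition 4.** *For each $m$-sparse $\boldsymbol s\in\mathbb R^D$, all blocks of a staircase matrix are regular with probability at least $1-\delta$.*

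The proof occupies the next three subsections. It uses the following standard estimates.

- If $Y$ is a sum of independent $[0,1]$-valued variables and $\mathbb EY\le\beta$, then $\mathbb P\{Y\ge(1+x)\beta\}\le\mathrm e^{-x^2\beta/3}$ for $0<x\le1$. Also, $\mathbb P\{Y\ge x\}\le(\mathrm e\beta/x)^x$ for $x>0$. These are the Chernoff bounds.
- A standard normal variable exceeds $x>0$ in magnitude with probability at most $\mathrm e^{-x^2/2}$. A $\chi^2_n$ variable exceeds $\mathrm e^hn$ with probability at most $\mathrm e^{-nh^2/4}$.
- For $k\le n$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$, except with probability $2\mathrm e^{-x^2/2}$ [DS01, Thm. II.13].

### 3.3. Load and Spread

The load of a block has mean at most $m/L\le\ell$. Hence (R0) fails in some block with probability at most $D\mathrm e^{-\ell/3}$.

Fix $j\in\Omega$, and condition on $b_j$ and $w_j$. The other indices $k\in\Omega$ behave independently. Each lands in block $b_j$ with probability $1/L$, and $\ln|z_k|$ has a density bounded by $h$. Thus the number of these indices with $b_k=b_j$ and $1\le|z_k/z_j|\le\mathrm e^{4\xi}$ has mean at most $4\xi h\ell\le\xi\ell$. It reaches $\theta\ell/2$ with probability at most

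$$(2\mathrm e\xi/\theta)^{\theta\ell/2}=\mathrm e^{-\ell}.$$

If (R1) fails, take $j$ to be the index with the least $|z_j|$ in the offending window. We have $(1+\xi)/(1-2\xi)\le\mathrm e^{4\xi}$, and $\theta\ell-1\ge\theta\ell/2$ for large $\Lambda$. So (R1) fails in some block with probability at most $D\mathrm e^{-\ell}$.

We also need to bound the energy below a threshold. Under the same conditioning, for $k\ne j$, the variable $(z_k/z_j)^2\,\mathbf 1\{b_k=b_j,\ |z_k|\le|z_j|\}$ lies in $[0,1]$. Its mean is at most

$$\frac hL\int_0^\infty\mathrm e^{-2x}\,\mathrm dx=\frac h{2L}.$$

Apply the Chernoff bound with $\beta=h\ell/2$ and $x=h/2$. Then add the term $k=j$, which equals $1\le h\beta/2$. Except with probability $D\mathrm e^{-h^3\ell/24}$, we obtain

$$\sum_{k\in\Omega:\ b_k=b_j,\ |z_k|\le|z_j|}z_k^2\ \le\ \mathrm e^h\,\frac{h\ell}2\,z_j^2\qquad\text{for all }j\in\Omega.\tag{3.4}$$

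For the rest of the proof, condition on block assignments and weights that satisfy (R0), (R1) and (3.4).

### 3.4. Interference

Fix a column $i$, and let $I=S\cup\{i\}$, where $S$ refers to block $b_i$. Then $|I|\le3\ell$. Band $a$ of $\boldsymbol\Psi_I$ can be written as $\sqrt{\alpha_a/n_a}\,\boldsymbol Z_a\boldsymbol J_a$. Here $\boldsymbol Z_a$ is standard Gaussian, and $\boldsymbol J_a$ is diagonal with entries $\sqrt{\rho_k}\,\mathbf 1\{p_k\le a\}$. By (3.1),

$$\boldsymbol\Psi_I^{\mathrm T}\boldsymbol\Psi_I-\operatorname{diag}(w_k)_{k\in I}=\sum_a\alpha_a\boldsymbol J_a\big(n_a^{-1}\boldsymbol Z_a^{\mathrm T}\boldsymbol Z_a-\mathbf I\big)\boldsymbol J_a .$$

For large $\Lambda$, we have $n\ge9\ell$. Except with probability $2(P+1)\mathrm e^{-\ell/2}$, the singular values of every $\boldsymbol Z_a/\sqrt{n_a}$ lie within $3\sqrt{\ell/n}$ of one. The energies sum to one, so the displayed matrix then has norm at most

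$$9\sqrt{\ell/n}\le9\sqrt{2P\mathrm K_1/\ell}.$$

Dividing its columns by the weights increases the norm by a factor of at most $\mathrm e^{1/h}$. Therefore (R2) holds in all blocks, except with probability $2(P+1)D\mathrm e^{-\ell/2}$.

### 3.5. Threshold Correlation

The vector $\boldsymbol z^{[\tau]}$ changes only at the values $\tau=|z_j|$, so it suffices to check (R3) there. Fix a column $i$ and such a value $\tau$ from its block. There are at most $2\ell D$ of these pairs. Put

$$\boldsymbol\zeta=\sum_{k\in S\setminus\{i\}:\ |z_k|\le\tau}s_k\boldsymbol\psi_k .$$

The number $(\boldsymbol E\boldsymbol z^{[\tau]})_i$ equals $\langle\boldsymbol\psi_i,\boldsymbol\zeta\rangle$, apart from a possible diagonal term $E_{ii}z_i$. Under (R2), that term has magnitude at most $\kappa\tau\le\gamma\tau$.

The restriction $\boldsymbol\zeta_a$ of $\boldsymbol\zeta$ to band $a$ has i.i.d. centered Gaussian entries. Except with probability $(P+1)\mathrm e^{-nh^2/4}$, every band satisfies

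$$\|\boldsymbol\zeta_a\|_2^2\le\mathrm e^h\alpha_a\sum_{k:\ p_k\le a}\rho_ks_k^2,$$

where $k$ ranges over the indices that appear in $\boldsymbol\zeta$.

Condition on such a vector $\boldsymbol\zeta$, which is independent of $\boldsymbol\psi_i$. Then $\langle\boldsymbol\psi_i,\boldsymbol\zeta\rangle$ is a centered Gaussian variable. By (3.1) and (3.4), its variance is at most

$$\sum_a\frac{\alpha_a}{n_a}\|\boldsymbol\zeta_a\|_2^2\ \le\ \mathrm e^h\frac h{2n}\sum_k\frac{z_k^2}{\rho_k}\ \le\ \mathrm e^{3h}\,\frac{\ell\tau^2}{4nP}\ \le\ \frac{\tau^2}{2\mathrm e^{3h}\Lambda}.\tag{3.5}$$

Since $1-3\gamma\ge\mathrm e^{-h}$, its magnitude exceeds $(1-3\gamma)\tau$ with probability at most $\mathrm e^{-(1+h)\Lambda}$.

Collecting the exceptional events, we find that some block is irregular with probability at most

$$D\Big[\mathrm e^{-\ell/3}+\mathrm e^{-\ell}+\mathrm e^{-h^3\ell/24}+2(P+1)\mathrm e^{-\ell/2}+2\ell(P+1)\mathrm e^{-nh^2/4}+2\ell\,\mathrm e^{-(1+h)\Lambda}\Big].$$

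Recall that $\ell=48h^{-3}\Lambda$ and that $n$ grows like $\Lambda^2$. For large $\Lambda$, the bracket is at most $\mathrm e^{-\Lambda}\le\delta/D$. This proves Proposition 4. $\square$

The factor of four in Theorem 2 comes from (3.5). A block has about $nP$ rows. An i.i.d. Gaussian block of that height, measuring $\ell$ entries of magnitude $\tau$, would give variance about $\ell\tau^2/(nP)$.

### 3.6. Related Measurement Ensembles

Several ingredients of our constructions have appeared elsewhere.

- Exponential power profiles are standard in successive decoding [JB14]. The closest work is by Fletcher, Rangan and Goyal [FRG12]. They obtain $\mathrm O(m)$ measurements for signals with a prescribed power profile, using a one-pass variant of OMP. That variant tests columns in a known order and normalizes their correlations. Algorithm 3 does neither.
- Gaussian matrices whose variances follow a band pattern are used in spatial coupling, chiefly with message-passing decoders [KMS+12, DJM13].
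- Hashing coordinates into blocks comes from streaming algorithms [CCF02]. Encoding an index as an angle, as we do in Section 5, is familiar from sparse Fourier algorithms [HIKP12].

## 4. Signal Recovery from Staircase Measurements

**Theorem 5 (OMP with Staircase Measurements).** *Let $\boldsymbol s\in\mathbb R^d$ be $m$-sparse. Independently, draw a staircase matrix $\boldsymbol\Psi$ with $D=d$ columns, whose height satisfies (3.2). With probability at least $1-\delta$, OMP identifies $\boldsymbol s$ from $\boldsymbol\Psi\boldsymbol s$.*

### 4.1. Comparison with Prior Work

Wen, Zhang and Yu [WZY20] lower the Gaussian measurement count for signals whose magnitudes decay or follow a Gaussian law. We make no assumption on the magnitudes.

Another line of work allows extra iterations. Under a restricted isometry hypothesis, Zhang [Zha11] and Wang and Shim [WS16] recover all $m$-sparse signals when the number of iterations is a constant multiple of $m$. This yields $\mathrm O(m\ln(d/m))$ measurements. Those results are uniform over signals, which ours is not, but they allow OMP to select indices outside the support.

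The proofs in [TG07, FR12] run the algorithm on the correct columns alone and use the independence of the remaining columns. We need more information for Section 5: the score of each selected column must reflect the sign and size of its own coefficient. That column is not independent of the run, so we use a deterministic argument.

### 4.2. Nearly Greedy Sequences

Work in one regular block. Let $j_1,\dots,j_t$ be distinct elements of $S$. For $0\le u\le t$, let $\boldsymbol x^u$ and $\boldsymbol f^u$ be the error vector and the score vector of the block when the selected set is $T_u=\{j_1,\dots,j_u\}$. Put

$$M_u=\max_{k\in S}|f^u_k|\qquad\text{and}\qquad y^u_k=w_kx^u_k .$$

We extend $\boldsymbol y^u$ by zero outside $S$ when needed, so that

$$\boldsymbol f^u=\boldsymbol y^u+\boldsymbol E\boldsymbol y^u.$$

The sequence is *nearly greedy* if $|f^u_{j_{u+1}}|\ge(1-\xi)M_u$ for each $u<t$.

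**Lemma 6.** *For large $\Lambda$, every nearly greedy sequence of length $t<|S|$ in a regular block satisfies $M_t>0$ and*

$$\|\boldsymbol E\boldsymbol y^t\|_\infty\le(1-\gamma)M_t.\tag{4.1}$$

*Consequently:*

*(a) $|f^t_i|\le(1-\gamma)M_t$ for each $i\notin S$;*

*(b) $|x^t_k|\le WM_t$ for each $k\in S$;*

*(c) if $j\in S$ and $|f^t_j|\ge(1-\xi)M_t$, then $j\notin T_t$, the numbers $s_j$ and $f^t_j$ have the same sign, and $|s_j|\ge|z_j|\ge\gamma M_t/2$.*

*Proof.* We first derive the consequences. Part (a) is immediate from (4.1), and part (b) follows from $|y^t_k|\le2M_t$. For (c), selected columns have score zero, so $j\notin T_t$ and $y^t_j=z_j$. Now use (4.1) and $\gamma-\xi\ge\gamma/2$.

Let $\boldsymbol z^u$ be the result of zeroing the entries of $\boldsymbol z$ in $T_u$. By (2.1), the vector $\boldsymbol y^u$ agrees with $\boldsymbol z^u$ outside $T_u$ and with $-\boldsymbol E\boldsymbol y^u$ on $T_u$. Since $\kappa\le\frac14$, properties (R0) and (R2) give

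$$\|\boldsymbol z^u\|_2\le\|\boldsymbol y^u\|_2\le\tfrac43\sqrt{2\ell}\,M_u\le2\sqrt\ell\,M_u,\tag{4.2}$$

$$\|\boldsymbol y^u-\boldsymbol z^u\|_2\le\|(\boldsymbol E\boldsymbol y^u)_S\|_2\le\kappa\|\boldsymbol y^u\|_2\le2BM_u.\tag{4.3}$$

In particular, $M_u>0$ and $\|\boldsymbol y^u\|_2\le\frac43\|\boldsymbol z^u\|_2$.

We prove (4.1) by strong induction on $t$. Set $\tau=\min_{u\le t}M_u$. The aim is to show that $\boldsymbol z^t$ is close to $\boldsymbol z^{[\tau]}$, to which (R3) applies. Each nonzero entry of their difference equals $\pm z_k$, with $k$ in one of three sets:

$$\begin{aligned}I_1&=\{k\in S:\ (1-2\xi)\tau\le|z_k|\le(1+\xi)\tau\},\\ I_2&=\{k\in S\setminus T_t:\ |z_k|>(1+\xi)\tau\},\\ I_3&=\{k\in T_t:\ |z_k|<(1-2\xi)\tau\}.\end{aligned}$$

*Indices near the threshold.* Property (R1) gives

$$\kappa\|\boldsymbol z_{I_1}\|_2\le2B\sqrt\theta\,\tau=\gamma\tau/2.$$

*Overdue indices.* Choose $u\le t$ with $M_u=\tau$. Each $k\in I_2$ is unselected at time $u$, so

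$$|(\boldsymbol E\boldsymbol y^u)_k|\ge|z_k|-\tau\ge\xi|z_k|/2.$$

By (4.3), we have $\|\boldsymbol z_{I_2}\|_2\le4B\tau/\xi$.

*Premature indices.* Suppose that $I_3$ is nonempty. If $k=j_{u+1}\in I_3$, then

$$|(\boldsymbol E\boldsymbol y^u)_k|\ge(1-\xi)M_u-|z_k|\ge\xi\tau.\tag{4.4}$$

Let $u_0<t$ be the first time at which $j_{u_0+1}\in I_3$. Part (c) of the induction hypothesis yields $M_{u_0}\le2\tau/\gamma$. For $u_0\le u<t$, it follows from (4.2) that

$$\kappa\|\boldsymbol z^u\|_2\le\kappa\|\boldsymbol z^{u_0}\|_2\le4B\tau/\gamma.\tag{4.5}$$

For the same times and for large $\Lambda$, we deduce that

$$\kappa\|\boldsymbol y^u-\boldsymbol z^u\|_2\le\tfrac43\kappa^2\|\boldsymbol z^u\|_2\le6\kappa B\tau/\gamma\le\xi\tau/3.\tag{4.6}$$

Define checkpoints $u_0<u_1<\cdots$ by letting $u_{a+1}$ be the first $u\in(u_a,t)$ with $\kappa\|\boldsymbol z^u-\boldsymbol z^{u_a}\|_2>\xi\tau/3$, as long as one exists. The differences $\boldsymbol z^{u_a}-\boldsymbol z^{u_{a+1}}$ are disjointly supported pieces of $\boldsymbol z^{u_0}$. By (4.5), there are at most $Q+1$ checkpoints, where

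$$Q=\Big(\frac{12B}{\gamma\xi}\Big)^2.$$

Let $k=j_{u+1}\in I_3$, and let $u_a$ be the last checkpoint not after $u$. Combining (4.4), (4.6) and the definition of the checkpoints, we obtain $|(\boldsymbol E\boldsymbol z^{u_a})_k|\ge\xi\tau/3$. On the other hand, (R2) and (4.5) give $\|(\boldsymbol E\boldsymbol z^{u_a})_S\|_2\le4B\tau/\gamma$. So each checkpoint accounts for at most $Q$ indices. Hence

$$|I_3|\le Q(Q+1)\qquad\text{and}\qquad\|\boldsymbol z_{I_3}\|_2\le(Q+1)\tau.$$

*Conclusion.* Every row of $\boldsymbol E$ has norm at most $\kappa$. Property (R3), the bound (4.3) and the three estimates above show that

$$\|\boldsymbol E\boldsymbol y^t\|_\infty\le(1-2\gamma)\tau+\frac{\gamma\tau}2+\kappa\Big(\frac{4B}\xi+Q+1\Big)\tau+2\kappa BM_t .$$

We have $\tau\le M_t$. Moreover, $\kappa\to0$ as $\Lambda$ grows, while $B$, $\xi$ and $Q$ stay fixed. For large $\Lambda$, the last two terms total at most $\gamma M_t/2$, which proves (4.1). $\square$

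### 4.3. Proof of Theorem 5

Assume that all blocks are regular. By (3.3), the columns in $\Omega$ are linearly independent. Different blocks occupy disjoint rows, so the scores in a block depend only on the selections made in that block.

Suppose that the selections so far form a proper subset of $\Omega$ and are nearly greedy within each block. A block with no unselected support index has all scores zero. In any other block, Lemma 6(a) shows that the largest absolute score is positive and is attained only on the support. The next selection therefore lies in $\Omega\setminus T$, and it extends the nearly greedy sequence of its block. Induction and Proposition 4 finish the proof. $\square$

## 5. Removing the Dependence on the Dimension

We now hash the $d$ indices into about $m^2/\delta$ classes and give each class one staircase column. A faint *tag* distinguishes the members of a class. All blocks share the rows that hold the tags. Widely separated gains ensure that only one block contributes appreciably to those rows at a time.

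**Theorem 7 (OMP with Tagged Measurements).** *Let $1\le m\le d$ with $d\ge2$, and let $\delta\in(0,\frac12]$. The tagged ensemble defined below has*

$$N\le(1+2\varepsilon)\,m\ln\frac m\delta+\mathrm Km+\mathrm K\ln\frac m\delta\cdot\min\Big\{\ln\frac d\delta,\ \frac m\delta\Big\}$$

*rows. For each $m$-sparse $\boldsymbol s\in\mathbb R^d$, OMP identifies $\boldsymbol s$ from $\boldsymbol\Phi\boldsymbol s$ with probability at least $1-\delta$.*

### 5.1. The Tagged Ensemble

Set

$$D=\Big\lceil\frac{2m^2}\delta\Big\rceil,\quad R=\frac{32Wmd^2}\gamma,\quad\nu=\frac\xi{32d^2},\quad\eta^2=\frac\nu{6W^2m^2},\quad\mu=\frac\gamma{16W}.$$

Make the following choices independently.

1. Draw a staircase matrix with $D$ columns and failure probability $\delta/4$. Its parameter $\ell$ is at most $\mathrm K\ln(m/\delta)$.
2. Give each $i\in\{1,\dots,d\}$ an independent uniform *class* $c(i)\in\{1,\dots,D\}$. In this section, $\boldsymbol\psi_i$ and $b_i$ denote the column and the block of class $c(i)$.
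3. Give each block $b$ an independent *gain* $A_b$, uniform on $\{R^{-1},R^{-2},\dots,R^{-3D}\}$. Write $g_i=A_{b_i}$.

Next, draw unit vectors $\boldsymbol u_1,\dots,\boldsymbol u_d\in\mathbb R^{N'}$ using fresh randomness. Use whichever of the following rules has the smaller $N'$.

- *Sign tags.* Take $N'=\lceil64\mu^{-2}\ell\,(2\ell+\ln(4d/\delta))\rceil$. All entries are independent and uniform on $\{\pm1/\sqrt{N'}\}$.
- *Planar tags.* Take $N'=2\lceil4m\ell/\delta\rceil$, and split $\mathbb R^{N'}$ into orthogonal coordinate planes. Give each class an independent uniform plane. Let $\boldsymbol u_i$ be the vector $(\cos(\pi i/d),\sin(\pi i/d))$ in the plane of $c(i)$.

The columns of the measurement matrix are

$$\boldsymbol\varphi_i=\begin{bmatrix}\sqrt{g_i}\,\boldsymbol\psi_i\\ \eta\,g_i\,\boldsymbol u_i\end{bmatrix}.$$

The row count in Theorem 7 follows from (3.2), the definition of $N'$, and the bounds $4D/\delta\le12(m/\delta)^2$ and $\ln(m/\delta)\le\min\{\ln(d/\delta),m/\delta\}$.

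### 5.2. Properties of the Ensemble

**Proposition 8.** *Fix an $m$-sparse signal with support $\Omega$. With probability at least $1-\delta$, the following statements all hold.*

- **(T0)** *The indices in $\Omega$ have distinct classes.*
- **(T1)** *All blocks are regular for the signal in $\mathbb R^D$ that has the value $s_k$ at $c(k)$ for $k\in\Omega$ and is zero elsewhere.*
- **(T2)** *If $j,k\in\Omega$ lie in different blocks, then $|g_js_j|/|g_ks_k|\notin[1/R,R]$.*
- **(T3)** *If $j\in\Omega$, $i\ne j$ and $c(i)=c(j)$, then $\omega=1-\langle\boldsymbol u_i,\boldsymbol u_j\rangle$ satisfies*
$$\omega\ge d^{-2}\qquad\text{and}\qquad\sum_{k\in\Omega\setminus\{j\}:\ b_k=b_j}|\langle\boldsymbol u_j-\boldsymbol u_i,\boldsymbol u_k\rangle|\le\mu\omega .$$

*Proof.* Property (T0) fails with probability at most $m^2/(2D)\le\delta/4$. Given (T0), Proposition 4 shows that (T1) fails with probability at most $\delta/4$.

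For a pair in (T2), condition on one of the two gains. At most three of the $3D$ values of the other gain are excluded. So (T2) fails with probability at most $m^2/(2D)\le\delta/4$.

It remains to bound the probability that (T3) fails by $\delta/4$, given (T0) and (T1).

For planar tags, we have $\omega\ge1-\cos(\pi/d)\ge2/d^2$. By (R0), at most $m\ell$ pairs from $\Omega$ share a block. Except with probability $\delta/4$, none of these pairs shares a plane. The sum in (T3) is then zero.

For sign tags, define

$$Y_i=\sum_{k\in\Omega\setminus\{i\}:\ b_k=b_i}|\langle\boldsymbol u_i,\boldsymbol u_k\rangle|.$$

This is the maximum of at most $2^{2\ell}$ signed sums. Given $\boldsymbol u_i$, each signed sum consists of at most $2\ell N'$ independent symmetric terms $\pm1/N'$. Hoeffding's inequality gives

$$\mathbb P\{Y_i>\mu/4\}\le2^{2\ell}\exp\Big(-\frac{\mu^2N'}{64\ell}\Big)\le\frac\delta{4d}.$$

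If every $Y_i$ is at most $\mu/4$, then $\omega\ge\frac12\ge d^{-2}$, and the sum in (T3) is at most $Y_i+Y_j\le\mu\omega$. $\square$

### 5.3. Proof of Theorem 7

Assume (T0)–(T3). By (3.3), the columns of $\boldsymbol\Phi$ in $\Omega$ are linearly independent. We prove by induction that the selected set $T$ stays in $\Omega$ and that, in each block, the selected classes form a nearly greedy sequence for the staircase matrix. Suppose that this holds at present and that $T\ne\Omega$.

*Step 1: The tags barely change the scores.* Let $\boldsymbol x$ be the error vector for $\boldsymbol\Phi$, and put $X_k=g_kx_k$. Different blocks are orthogonal, and the gain is constant on each block. Thus the score of column $i$ is

$$F_i=\Big\langle\boldsymbol\psi_i,\sum_{k\in\Omega}X_k\boldsymbol\psi_k\Big\rangle+\eta^2g_i\Big\langle\boldsymbol u_i,\sum_{k\in\Omega}X_k\boldsymbol u_k\Big\rangle.\tag{5.1}$$

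Let $\bar X_k$ and $\bar F_i$ be the corresponding quantities for the same set $T$ when $\eta=0$. In block $b$, they equal $A_b$ times the errors and scores of Section 4.2.

Let $M(b)$ be the current value of $M_t$ in block $b$, with $M(b)=0$ if the block has no unselected support index. In the latter case, its unperturbed errors and scores all vanish. Set

$$\bar M=\max_bA_bM(b)=\max_{k\in\Omega}|\bar F_k|>0.$$

Lemma 6(b) gives

$$|\bar X_k|\le W\,g_k\,M(b_k)\le W\bar M.\tag{5.2}$$

The difference $\boldsymbol\Delta=\boldsymbol X-\bar{\boldsymbol X}$ is supported on $T$, where both sets of scores vanish. Let $\boldsymbol\Gamma$ be the Gram matrix of $\{\boldsymbol\psi_k:k\in T\}$. By (5.1), each entry of $\boldsymbol\Gamma\boldsymbol\Delta_T$ has magnitude at most $\eta^2\|\boldsymbol X\|_1$. It follows from (3.3) that

$$\|\boldsymbol\Delta\|_1\le Wm\eta^2\|\boldsymbol X\|_1.$$

Since $Wm\eta^2\le\frac12$, we obtain $\|\boldsymbol X\|_1\le2\|\bar{\boldsymbol X}\|_1\le2Wm\bar M$. Using (3.3) once more, we conclude that

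$$\|\boldsymbol\Delta\|_1\le\nu\bar M\qquad\text{and}\qquad|F_i-\bar F_i|\le2\|\boldsymbol\Delta\|_1+\eta^2\|\boldsymbol X\|_1\le\nu\bar M\quad\text{for all }i.\tag{5.3}$$

*Step 2: OMP selects a correct class.* Let $i^\star$ be the next selection, and let $b$ be its block. By (5.3),

$$|\bar F_{i^\star}|\ge(1-2\nu)\bar M\ge(1-\xi)A_bM(b).$$

In particular $\bar F_{i^\star}\ne0$, so block $b$ has an unselected support index. Lemma 6(a) shows that $c(i^\star)=c(j)$ for some $j\in\Omega$. By Lemma 6(c), we have $j\notin T$, and the sign $\sigma$ of $s_j$ is the sign of $\bar F_j$. The last display shows that appending $c(j)$ keeps the sequence in block $b$ nearly greedy. Since $A_bM(b)\ge|\bar F_j|\ge\bar M/2$, Lemma 6(c) also yields

$$\sigma X_j=g_j|s_j|\ge\gamma\bar M/4.\tag{5.4}$$

*Step 3: The other blocks contribute little to the tag rows.* From (5.2)–(5.4), every $k\in\Omega$ satisfies

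$$|\bar X_k|\le\frac{4W}\gamma|X_j|\qquad\text{and}\qquad|X_k|\le\frac{8W}\gamma|X_j|.\tag{5.5}$$

Take a block $b'\ne b$ with $M(b')>0$, and let $k\in\Omega$ attain $M(b')$. Lemma 6(c) shows that $k\notin T$ and that

$$|\bar X_k|=|g_ks_k|\ge\gamma A_{b'}M(b')/2.$$

Because $R>4W/\gamma$, the first bound in (5.5) and property (T2) force $|g_ks_k|<|X_j|/R$. Now (5.2) shows that each entry of $\bar{\boldsymbol X}$ in block $b'$ has magnitude at most $2W|X_j|/(\gamma R)$. Adding the perturbation (5.3), we reach

$$\sum_{k\in\Omega:\ b_k\ne b}|X_k|\le\Big(\frac{2Wm}{\gamma R}+\frac{4\nu}\gamma\Big)|X_j|\le\frac{|X_j|}{8d^2}.\tag{5.6}$$

*Step 4: OMP selects the correct member of the class.* Let $i\ne j$ have the same class as $j$. Then $\boldsymbol\psi_i=\boldsymbol\psi_j$, $g_i=g_j$ and $\bar F_i=\bar F_j$. By (5.3), both $F_i$ and $F_j$ have sign $\sigma$. Hence (5.1) gives

$$\frac{|F_j|-|F_i|}{\eta^2g_j}=\sigma\sum_{k\in\Omega}X_k\langle\boldsymbol u_j-\boldsymbol u_i,\boldsymbol u_k\rangle .$$

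We split the sum into three parts.

- The term $k=j$ contributes $\omega|X_j|$.
- By (T3) and (5.5), the other terms from block $b$ have total magnitude at most $(8W/\gamma)\mu\omega|X_j|=\omega|X_j|/2$.
- By (5.6) and (T3), the terms from other blocks have total magnitude at most $|X_j|/(4d^2)\le\omega|X_j|/4$.

Therefore $|F_j|>|F_i|$, and so $i^\star=j$. This completes the induction. $\square$

### 5.4. Proof of Theorem 2

If $d>m^2/\delta$, apply Theorem 7. Otherwise apply Theorem 5. In the latter case, $\ln(d/\delta)\le2\ln(m/\delta)\le2m/\delta$, so the term $\mathrm K\ln^2(d/\delta)$ in (3.2) is absorbed by the last term in Theorem 2. $\square$

## 6. Discussion

### 6.1. Theory and Practice

The constant $\mathrm K$ produced by our proof is enormous, mainly because of the checkpoint argument in Lemma 6. The gain over Gaussian measurements is an asymptotic statement. We have run no experiments and claim no advantage at moderate problem sizes.

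### 6.2. Precision and Nonsparse Signals

The weights of the staircase ensemble lie within a factor $\mathrm e^{1/h}$ of one another. The gains of the tagged ensemble can differ by a factor as large as $R^{3D-1}$, and Theorem 7 concerns only exactly sparse signals with exact data.

Some restriction of this kind is unavoidable. Suppose that a random matrix and a decoder achieve, for each signal with probability at least $3/4$, an $\ell_1$ error within a constant factor of the best $m$-term error. Then the number of measurements must be at least of order $m\ln(d/m)$ [DIPW10].

### 6.3. Open Questions

We do not know whether $m\ln m$ is the smallest possible order for Algorithm 3, or whether the constant $\frac12$ in Theorem 5 can be lowered. Both constructions use unequal column lengths in an essential way. It would be interesting to learn how much of the gain survives when all columns must have the same norm.

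### 6.4. Conclusions

For a fixed sparse signal and exact data, neither the constant 2 nor the factor $\ln d$ is forced by the greedy algorithm. A staircase variance profile lowers the leading constant to $\frac12$. Adding tags brings the count to $\mathrm O(m\ln m)$ in every dimension, at any fixed failure probability.

## References

[CCF02] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *Proc. ICALP*, 2002.

[DIPW10] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff. Lower bounds for sparse recovery. In *Proc. SODA*, 2010. arXiv:1106.0365.

[DJM13] D. L. Donoho, A. Javanmard, and A. Montanari. Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing. *IEEE Trans. Inform. Theory*, 2013. arXiv:1112.0708.

[DS01] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland, 2001.

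[FR12] A. K. Fletcher and S. Rangan. Orthogonal matching pursuit: A Brownian motion analysis. *IEEE Trans. Signal Process.*, 2012. arXiv:1105.5853.

[FRG12] A. K. Fletcher, S. Rangan, and V. K. Goyal. Ranked sparse signal support detection. *IEEE Trans. Signal Process.*, 2012. arXiv:1110.6188.

[HIKP12] H. Hassanieh, P. Indyk, D. Katabi, and E. Price. Nearly optimal sparse Fourier transform. In *Proc. STOC*, 2012.

[JB14] A. Joseph and A. R. Barron. Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$. *IEEE Trans. Inform. Theory*, 2014.

[KMS+12] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun, and L. Zdeborová. Statistical-physics-based reconstruction in compressed sensing. *Phys. Rev. X*, 2:021005, 2012.

[TG07] J. A. Tropp and A. C. Gilbert. Signal recovery from random measurements via Orthogonal Matching Pursuit. *IEEE Trans. Inform. Theory*, 53(12):4655–4666, 2007.

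[WS16] J. Wang and B. Shim. Exact recovery of sparse signals via orthogonal matching pursuit: How many iterations do we need? *IEEE Trans. Signal Process.*, 2016. arXiv:1211.4293.

[WZY20] J. Wen, R. Zhang, and W. Yu. Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery. *IEEE Trans. Signal Process.*, 2020. arXiv:2008.05071.

[Zha11] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory*, 2011. arXiv:1005.2249.
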